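\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{Optimal Regret in Bandit Games with Gains of Different and Unknown Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Adversarial bandit games with $k$ arms and $T$ steps are studied in which
arm $i$ pays gains from its own range $[0,c_i]$. The aim is to have expected
regret at most $\rho c_i$ against every arm $i$, with a factor $\rho$ that
does not depend on the ranges. Bubeck, Devanur, Huang and Niazadeh placed the
best factor between the orders $\sqrt{kT}$ and $T^{2/3}(k\log kT)^{1/3}$.
We prove that its order is $\sqrt{kT}$. We then consider games in which no
bound on the gains is given to the learner. For $T\ge k^2$ we prove that the
best factor against an adaptive adversary has the order $\sqrt{kT\log\log T}$.
Both algorithms extend to bandit games with expert advice.
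\end{abstract}

\section{Introduction}

A bandit algorithm makes repeated decisions without learning what the
rejected decisions would have brought. At each step $t=1,\dots,T$ an adversary
assigns gains to $k$ arms. {\it Learner} chooses one arm, collects its gain,
and sees nothing else. The regret $R^i_T$ against arm $i$ is the cumulative
gain $G^i_T$ of this arm minus the cumulative gain $V_T$ of Learner.

If all gains lie in $[0,c]$, the optimal expected regret has the order
$c\sqrt{kT}$ for $T\ge k$. The lower bound is due to Auer et al.~\cite{ACFS},
and the upper bound to Audibert and Bubeck~\cite{AB}. Often, however, the arms
have very different scales. A seller who posts the price $c_i$ earns either
$0$ or $c_i$. If $c_1=1$ and $c_2=T$, the classical bound has the order
$T^{3/2}$. It says nothing about the first arm, whose entire gain is at most $T$.

Bubeck, Devanur, Huang and Niazadeh~\cite{BDHN} introduced the
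{\it multi-scale} bandit problem. Arm $i$ pays gains in $[0,c_i]$, the numbers
$c_i$ are known, and the regret against each arm has to be proportional to the
range of that arm. Their algorithm satisfies
\begin{equation}\label{old}
E R^i_T=O\left(c_i\,T^{2/3}(k\log kT)^{1/3}\right),\qquad i=1,\dots,k,
\end{equation}
while their lower bound has the order $c_i\sqrt{kT}$ (see \cite[Table 1]{BDHN}).
They obtained the order $c_i\sqrt{kT\log k}$ only for the arm with the largest
cumulative gain. The latter guarantee is empty if that arm has a huge range,
even when an arm of small range is almost as good. To our knowledge, the gap
between $T^{2/3}$ and $T^{1/2}$ has remained open. It is essential that the
gains are nonnegative: for gains of both signs, an extra factor
$\sqrt{c_{\max}/c_{\min}}$ is unavoidable~\cite{BDHN}.

Multi-scale bounds for games with full information were developed further by
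Foster et al.~\cite{FKMS} and by Chen, Luo and Wei~\cite{CLW}. Bandits with an
unknown range were studied by Hadiji and Stoltz~\cite{HS}, Putta and
Agrawal~\cite{PA}, and Chen and Zhang~\cite{CZ}. The last paper attains the
order $c_{\max}\sqrt{kT}$ without knowing $c_{\max}$. These three papers allow
gains of both signs, and their bounds involve the largest range among all arms.

In this paper we close the gap in the multi-scale bandit problem. In
Section~\ref{sec-known} we construct an algorithm such that, for arbitrary
known ranges,
$$
E R^i_T\le 10\,c_i\sqrt{kT},\qquad i=1,\dots,k.
$$
In Section~\ref{sec-unknown} we give an algorithm that receives no information
about the size of the gains and satisfies
$$
E R^i_T=O\left(c_i\sqrt{kT\log\log T}\right),\qquad i=1,\dots,k.
$$
In Section~\ref{sec-lower} we prove that the iterated logarithm cannot be
removed against an adaptive adversary. So, in contrast to the case of one
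common range, it is strictly harder to play when the individual ranges are
unknown. Both upper bounds are proved for the more general game with expert
advice. Appendix~\ref{sec-mult} improves the multiplicative form
of~(\ref{old}) as well.

\section{Learning in bandit games with unknown ranges}\label{sec-lower}

We first fix the protocol. There are $k\ge2$ arms and $m\ge k$ experts.

\medskip
\noindent{\bf Bandit game with expert advice}.

\noindent FOR $t=1,\dots,T$

Adversary chooses gains $g^1_t,\dots,g^k_t\ge0$ and keeps them hidden.

Each expert $n$ announces an arm $a^n_t$.

Learner draws an arm $I_t$ with probabilities $p^1_t,\dots,p^k_t$ determined
by what it has seen, and then receives and observes $g^{I_t}_t$.

\noindent ENDFOR
\medskip

Adversary also controls the experts. It is {\it adaptive}: it may randomize
and may use the whole history of the previous steps. We write
$$
s^n_t=g_t^{a^n_t},\qquad G^n_t=\sum_{t'\le t}s^n_{t'},\qquad
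V_t=\sum_{t'\le t}g^{I_{t'}}_{t'},\qquad R^n_t=G^n_t-V_t .
$$
For a given adversary, a constant $c>0$ is called a {\it range} of expert $n$
if $s^n_t\le c$ always holds. The {\it ordinary} bandit game is the case $m=k$,
$a^n_t=n$. In this case we identify experts with arms.

The following theorem bounds the performance of any algorithm that has to
serve all ranges at once. The algorithm may know $k$ and $T$.

\begin{theorem}\label{th-lower}
There is an absolute constant $C_0$ with the following property. Let
$T\ge C_0k$, and suppose that an algorithm for the ordinary bandit game
satisfies $ER^i_T\le\rho c$ for every adversary, every arm $i$ and every range
$c$ of this arm. Then
$$
\rho\ge\frac1{400}\sqrt{kT\ln\ln(T/k)}.
$$
\end{theorem}
{\it Proof}. We trade the regret against a safe arm for the regret against
risky arms, as in~\cite{Lat,HS}. The trade is repeated on a sequence of scales.
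As in the construction of V'yugin~\cite{Vy}, the gains grow so fast that the
earlier play becomes negligible. Put
$$
\kappa=k-1,\quad L=\left\lfloor\sqrt{\ln(T/k)}\right\rfloor,\quad
\theta=\sqrt{\frac{\kappa(\ln L-1)}{32T}},\quad b_\ell=(24L)^\ell .
$$
As $T/k\to\infty$, we have $Lb_L=(T/k)^{o(1)}$ and $\theta\le(T/k)^{-1/2+o(1)}$.
So we can choose $C_0$ such that
\begin{equation}\label{par}
2L\theta b_L\le\frac12,\qquad \ln L-1\ge\frac14\ln\ln(T/k)>0 .
\end{equation}

We define a basic adversary $P$. Arm 1 always pays $1$. Each arm $j\ge2$
passes through its own consecutive {\it periods} $(j,1),\dots,(j,L)$, the first
of which begins at step 1. After its last period the arm pays $0$. The period
$(j,\ell)$ has a variable $x^{j,\ell}_t$, which equals $1/L$ until the period
begins and is frozen after it ends. At a step $t$ of this period put
$$
\Delta^j_t=\theta b_\ell/x^{j,\ell}_{t-1}.
$$
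Arm $j$ pays $b_\ell$ with probability $(1-\Delta^j_t)/b_\ell$, and pays $0$
otherwise. If $I_t\ne j$, the variable does not change. If $I_t=j$, it is
multiplied by
$$
\frac{1+\Delta^j_t}{1-\Delta^j_t}\ \mbox{ when the gain is }b_\ell,\qquad
\frac{b_\ell-1-\Delta^j_t}{b_\ell-1+\Delta^j_t}\ \mbox{ when the gain is }0 .
$$
The period ends with the first step after which its variable lies outside
$[1/(2L),1]$. By~(\ref{par}), at every step of the period
\begin{equation}\label{delta}
2\theta\le\Delta^j_t\le2L\theta b_\ell\le\frac12,\qquad x^{j,\ell}_t\le3 .
\end{equation}
All periods and variables are functions of Learner's observations, and each
$x^{j,\ell}_t$ is a martingale under $P$.

Let $\tau_j$ be the number of steps $t\le T$ that belong to the periods of arm
$j$. The next lemma says that either these periods last long, or Learner pays
much for ending them.

\begin{lemma}\label{lem-period}
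For each $j\ge2$,
$$
E_P\sum_{t\le\tau_j}\left(\frac\theta\kappa+\frac{\Delta^j_t}2\one\{I_t=j\}\right)
\ge\frac{\theta T}{6\kappa}.
$$
\end{lemma}
{\it Proof}. Let $N$ be the number of periods of arm $j$ that have ended with
the variable above $1$. Let $U$ be the event that some of its $L$ periods has
not ended by the end of step $T$. On $U$ we have $\tau_j=T$.

Consider the sum $\sum_\ell x^{j,\ell}_T$, whose mean is $1$. The periods that
ended below $1/(2L)$ contribute at most $1/2$ in total. Those that ended above
$1$ contribute at most $3N$. On $U$ the current period contributes at most $1$,
and the periods not yet begun contribute at most $1$ in total. Hence
$1\le\frac12+3E_PN+2P(U)$, and so
\begin{equation}\label{dich}
E_PN+P(U)\ge1/6 .
\end{equation}

The function $F(x)=x\ln(Lx)-x+1/L$ is nonnegative, vanishes at $1/L$, and is at
least $\ln L-1$ for $x\ge1$. Suppose that Learner plays arm $j$ at a step of the
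period $(j,\ell)$. Write $x=x^{j,\ell}_{t-1}$, $\Delta=\Delta^j_t$ and
$\pi_\pm=(1\pm\Delta)/b_\ell$. The conditional mean of the increment of
$F(x^{j,\ell})$ is $x$ times the Kullback--Leibler divergence of the Bernoulli
law with parameter $\pi_+$ from the one with parameter $\pi_-$. This divergence
is at most the $\chi^2$-divergence. Therefore the mean increment is at most
$$
x\,\frac{(\pi_+-\pi_-)^2}{\pi_-(1-\pi_-)}\le\frac{16x\Delta^2}{b_\ell}=16\theta\Delta .
$$
Summation over all steps and periods gives
$$
16\theta\,E_P\sum_{t\le\tau_j}\Delta^j_t\one\{I_t=j\}
\ge E_P\sum_\ell F(x^{j,\ell}_T)\ge(\ln L-1)E_PN .
$$
Since $(\ln L-1)/(32\theta)=\theta T/\kappa$, the expectation in the lemma is at
least $(P(U)+E_PN)\theta T/\kappa$. It remains to use~(\ref{dich}).
$\triangle$

\medskip
For each pair $(j,\ell)$ we define an adversary $Q^{j,\ell}$ that differs from
$P$ in two ways. During the period $(j,\ell)$, arm $j$ pays $b_\ell$ with
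probability $(1+\Delta^j_t)/b_\ell$. After this period all arms pay $0$.
The number $b_\ell$ is a range of arm $j$ under $Q^{j,\ell}$, and $1$ is a
range of arm 1 under $P$. So the assumption of the theorem gives
\begin{equation}\label{mix}
E_PR^1_T+\sum_{j=2}^k\sum_{\ell=1}^L\frac{E_{Q^{j,\ell}}R^j_T}{\kappa Lb_\ell}\le2\rho .
\end{equation}
We bound the left-hand side from below. Under $P$ no arm has conditional mean
above $1$, and hence
$$
E_PR^1_T\ge\sum_{j\ge2}E_P\sum_{t\le\tau_j}\Delta^j_t\one\{I_t=j\}.
$$

Now fix $(j,\ell)$. Under $Q^{j,\ell}$ the steps after the period $(j,\ell)$ add
nothing to $R^j_T$. At a step before this period, all arms have conditional mean
at most $1$, and arm $j$ has conditional mean at least
$1-2L\theta b_{\ell-1}=1-\theta b_\ell/12$. Summed over all $\kappa L$ pairs,
such steps contribute at least $-\theta T/12$ to~(\ref{mix}).

At a step $t$ of the period $(j,\ell)$, the conditional mean of the one-step
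regret, given the past and $I_t$, is at least $\Delta^j_t\one\{I_t\ne j\}$.
On the event that $t$ belongs to this period, the likelihood ratio of
$Q^{j,\ell}$ to $P$ for the past observations together with $I_t$ equals
$Lx^{j,\ell}_{t-1}$. Moreover,
$$
\frac{Lx^{j,\ell}_{t-1}\Delta^j_t}{\kappa Lb_\ell}=\frac\theta\kappa .
$$
Changing the measure to $P$, we obtain
$$
2\rho\ge\sum_{j\ge2}E_P\sum_{t\le\tau_j}
\left(\Delta^j_t\one\{I_t=j\}+\frac\theta\kappa\one\{I_t\ne j\}\right)-\frac{\theta T}{12}.
$$
By~(\ref{delta}), $\Delta^j_t/2\ge\theta/\kappa$. So Lemma~\ref{lem-period} gives
$2\rho\ge\theta T/6-\theta T/12$. Finally, $\kappa\ge k/2$ and~(\ref{par}) give
$\rho\ge\theta T/24\ge\frac1{384}\sqrt{kT\ln\ln(T/k)}$.
$\triangle$

\section{Optimal algorithm for known ranges}\label{sec-known}

In this section each expert $n$ comes with a known number $c_n>0$, called its
{\it cap}. For use in Section~\ref{sec-unknown}, we do not assume that the gains
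respect the caps. Learner competes with the capped gains
$$
h^n_t=\min\{s^n_t,c_n\},\qquad H^n_t=\sum_{t'\le t}h^n_{t'} .
$$
If $c_n$ is a range of expert $n$, then $H^n_t=G^n_t$. The parameters of the
algorithm are
\begin{equation}\label{param}
\nu=2+\ln\frac mk,\quad \alpha=\sqrt{\frac{\nu k}T},\quad \gamma=\frac\alpha k,\quad
\eta=\alpha k^{1/\nu-1},\quad \sigma=\frac\nu\eta .
\end{equation}
If $\alpha>1/2$, then $T<2\sqrt{\nu kT}$, and every algorithm satisfies
Theorem~\ref{th-known} below. So we assume that $\alpha\le1/2$. Then also
$\eta\le\alpha\le1/2$.

The algorithm keeps a vector $y\in\mathbb R^m$. Its coordinate $y_n$ estimates
the regret against expert $n$ in units of $c_n$. We use the implicitly
normalized polynomial potential of Audibert and Bubeck~\cite{AB}, with an
exponent depending on $\ln(m/k)$ as in Kale~\cite{Kale}:
$$
M(y)=\min_{\mu>\max_n y_n}\Bigl(\mu+\sum_n\varphi(\mu-y_n)\Bigr),\qquad
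\varphi(D)=\frac{\sigma^\nu D^{1-\nu}}{\nu-1}.
$$
For the minimizing $\mu$ put
$$
D_n=\mu-y_n,\qquad q_n=(\sigma/D_n)^\nu,\qquad \eta_n=\nu/D_n=\eta q_n^{1/\nu}.
$$
The minimizer is determined by the equation $\sum_nq_n=1$. In particular,
$\eta_n\le\eta$. For $y=0$ the minimizer is $\sigma m^{1/\nu}$. Thus
\begin{equation}\label{Mprop}
M(y)\ge\max_ny_n,\qquad
M(0)=\frac{\nu\sigma m^{1/\nu}}{\nu-1}\le2\left(\frac mk\right)^{1/\nu}\sqrt{\nu kT}.
\end{equation}

The usual rule for a potential of the regrets~\cite{CBL} would follow expert $n$
with probability proportional to $q_n/c_n$. Then the first-order change of $M$
vanishes. Here this is not enough. A large gain lowers the coordinates of the
experts with small caps very far, and the potential falls much less than its
linear approximation predicts. We therefore set aside the weight $\eta$ carried
by the smallest caps. This weight is credited with the largest possible capped
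gain. The probability that is released goes to the remaining experts in
proportion to their weights.

\medskip
\noindent{\bf Trimmed potential algorithm}. Put $y=0$.

\noindent FOR $t=1,\dots,T$

Compute $q_n$ and $\eta_n$ from $y$.

Pass through the experts in the order of increasing caps until the weight
$\eta$ is collected. That is, choose a cap $c_*$ and numbers $r_n\in[0,1]$ with
$$
\sum_n(1-r_n)q_n=\eta,\qquad r_n=0\mbox{ if }c_n<c_*,\qquad r_n=1\mbox{ if }c_n>c_* .
$$

Put
$$
Z=\frac\eta{c_*}+\sum_n\frac{r_nq_n}{c_n},\qquad
w_n=\frac{r_nq_n}Z\left(\frac1{c_n}+\frac\eta{c_*}\right).
$$

For each arm $j$ put
$$
u_j=\sum_{n:\,a^n_t=j}w_n+\max_{n:\,a^n_t=j}\eta_n ,
$$
where $u_j=0$ if no expert announces $j$.

Draw $I_t$ with probabilities proportional to $u_j+\gamma$, and receive
$g=g^{I_t}_t$.

For each $n$ put $\hat h^n_t=\min\{g,c_n\}/u_{I_t}$ if $a^n_t=I_t$, and
$\hat h^n_t=0$ otherwise. Add to $y_n$ the number
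\begin{equation}\label{update}
r_n\frac{\hat h^n_t}{c_n}+(1-r_n)-\frac g{c_n}.
\end{equation}

\noindent ENDFOR

\begin{theorem}\label{th-known}
For every adversary and every expert $n$ there is a random variable $\xi\ge0$,
with $\Pr\{\xi>x\}\le e^{-x}$ for all $x\ge0$, such that the trimmed potential
algorithm satisfies
\begin{equation}\label{main}
\max_{0\le t\le T}(H^n_t-V_t)\le
c_n\left(4+2\left(\frac mk\right)^{1/\nu}+\frac\xi\nu\right)\sqrt{\nu kT}.
\end{equation}
The expectation of this maximum is at most $10\,c_n\sqrt{\nu kT}$. In the
ordinary bandit game with ranges $c_1,\dots,c_k$,
$$
ER^i_T\le10\,c_i\sqrt{kT},\qquad i=1,\dots,k .
$$
\end{theorem}

We derive the theorem from three lemmas. The first one states the purpose of
the trimming. Fix a step and define
$$
f(g)=\sum_{l=1}^m\frac{q_lg}{c_l+\eta g},\qquad g\ge0 .
$$

\begin{lemma}\label{lem-trim}
We have $\sum_nw_n\le1$. For all $g\ge0$ and all $n$,
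$$
r_nq_n\frac{\min\{g,c_n\}}{c_n}\le w_nf(g).
$$
\end{lemma}
{\it Proof}. The first claim follows from $\sum_nr_nq_n\le1$ and the definition
of $Z$. For the second claim, split $q_l$ into $(1-r_l)q_l$ and $r_lq_l$.
If $r_l<1$, then $c_l\le c_*$, and so $c_l+\eta g\le c_*(1+\eta g/c_*)$.
If $r_l>0$, then $c_l\ge c_*$, and so $c_l+\eta g\le c_l(1+\eta g/c_*)$.
Therefore
$$
f(g)\ge\frac g{1+\eta g/c_*}\sum_l\left(\frac{(1-r_l)q_l}{c_*}+\frac{r_lq_l}{c_l}\right)
=\frac{Zg}{1+\eta g/c_*}.
$$
The right-hand side increases with $g$. With $h=\min\{g,c_n\}$ we get
$$
f(g)\ge\frac{Zh}{1+\eta h/c_*}\ge\frac{Zh}{1+\eta c_n/c_*}.
$$
Multiplication by $w_n$ completes the proof.
$\triangle$

\begin{lemma}\label{lem-step}
At each step, whatever arm is drawn and however large its gain is, $M(y)$
increases by at most $2\eta$.
\end{lemma}
{\it Proof}. For $\delta<D_n$ define
$$
\psi_n(\delta)=\varphi(D_n-\delta)-\varphi(D_n)=q_n\int_0^\delta(1-s/D_n)^{-\nu}ds .
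$$
This function is convex and vanishes at $0$. We claim that
\begin{equation}\label{psi}
\psi_n(\delta)\le\frac{q_n\delta}{1-\eta_n\delta}\qquad\mbox{for all }\delta<1/\eta_n .
\end{equation}
For $0\le s\le\delta$, Bernoulli's inequality gives
$(1-s/D_n)^\nu\ge1-\eta_n\delta$. This proves the claim for $\delta\ge0$.
For $\delta=-d<0$ we have
$$
\int_0^d(1+s/D_n)^{-\nu}ds\ge\int_0^de^{-\eta_ns}ds\ge\frac d{1+\eta_nd},
$$
by the inequality $1-e^{-v}\ge v/(1+v)$, $v\ge0$. This proves~(\ref{psi}).

Let $j=I_t$ and $W=\sum_{n:\,a^n_t=j}w_n$. Suppose that $a^n_t=j$ and $r_n>0$.
Then $W>0$ and $u_j\ge\eta_n+W$, so $\hat h^n_t/c_n\le1/u_j<1/\eta_n$.
By~(\ref{psi}) and Lemma~\ref{lem-trim},
\begin{equation}\label{up}
r_n\psi_n\Bigl(\frac{\hat h^n_t}{c_n}\Bigr)\le\frac{r_nq_nh^n_t}{c_n(u_j-\eta_n)}
\le\frac{w_n}Wf(g).
\end{equation}
For all other $n$ we have $r_n\hat h^n_t=0$, and we read the left-hand side
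of~(\ref{up}) as $0$. Since also $1<1/\eta_n$, each increment~(\ref{update}) is
less than $1/\eta_n<D_n$. So the old $\mu$ is admissible for the new vector $y$.
The increase of $M$ is therefore at most the sum of the values of the functions
$\psi_n$ at these increments.

By convexity, $\psi_n(A-B)\le\psi_n(A)+\psi_n(-B)$ for $0\le A<D_n$ and $B\ge0$.
Using convexity once more, we bound the increase of $M$ by
$$
\sum_nr_n\psi_n\Bigl(\frac{\hat h^n_t}{c_n}\Bigr)+\sum_n(1-r_n)\psi_n(1)
+\sum_n\psi_n\Bigl(-\frac g{c_n}\Bigr).
$$
The first sum is at most $f(g)$ by~(\ref{up}). By~(\ref{psi}) and
$\eta_n\le\eta\le1/2$, the second sum is at most $2\sum_n(1-r_n)q_n=2\eta$,
and the third sum is at most $-f(g)$.
$\triangle$

\medskip
It remains to compare $y_n$ with the true regret. This is an exponential
martingale argument of the kind used in~\cite{AB,ACFS}.

\begin{lemma}\label{lem-conc}
At each step, $p^j_t\ge(u_j+\gamma)/(1+2\alpha)\ge\gamma/2$ for all $j$.
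For each $n$ there is a random variable $\xi$ as in Theorem~\ref{th-known} such
that, after any number $t\le T$ of steps,
$$
\frac{H^n_t-V_t}{c_n}\le y_n+2\alpha t+\frac\xi\gamma .
$$
\end{lemma}
{\it Proof}. The maxima in the definition of the numbers $u_j$ are attained at
distinct experts. Since $\eta_n=\eta q_n^{1/\nu}$, H\"older's inequality bounds
their sum by $\eta k^{1-1/\nu}=\alpha$. With Lemma~\ref{lem-trim} this gives
$\sum_j(u_j+\gamma)\le1+2\alpha$, which proves the first claim.

At step $t$ put $j=a^n_t$, $d_t=r_nh^n_t/c_n\in[0,1]$ and
$\hat d_t=r_n\hat h^n_t/c_n=d_t\one\{I_t=j\}/u_j$. Let $E_t$ denote the
conditional expectation given everything that precedes the draw of $I_t$.
Using $1-e^{-v}\ge v/(1+v)$ again, we have
$$
E_te^{-\gamma\hat d_t}\le1-\frac{p^j_t\gamma d_t}{u_j+\gamma d_t}
\le1-\frac{\gamma d_t}{1+2\alpha}\le e^{-\gamma(d_t-2\alpha)} .
$$
Put $X_t=\gamma\sum_{t'\le t}(d_{t'}-2\alpha-\hat d_{t'})$. Then $e^{X_t}$ is a
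nonnegative supermartingale starting at $1$. By the maximal inequality,
$\xi=\max_{0\le t\le T}X_t$ has the required tail. Finally,
$d_t+(1-r_n)\ge h^n_t/c_n$ at each step. Summing the increments~(\ref{update})
gives the second claim.
$\triangle$

\medskip
\noindent{\it Proof of Theorem~\ref{th-known}}. By~(\ref{Mprop}) and
Lemma~\ref{lem-step}, we always have $y_n\le M(0)+2\alpha T$. Substitute this
into Lemma~\ref{lem-conc}. Since $\alpha T=\sqrt{\nu kT}$ and
$1/\gamma=\sqrt{\nu kT}/\nu$, we get~(\ref{main}).

The bound on the expectation follows from $E\xi\le1$, $\nu\ge2$,
$(m/k)^{1/\nu}\le e$ and $4.5+2e<10$. For $m=k$ we have $\nu=2$, and the
coefficient of $c_i\sqrt{kT}$ is at most $6.5\sqrt2<10$.
$\triangle$

\section{Games with unbounded gains}\label{sec-unknown}

Now Learner is given only $k$, $m$ and $T\ge2$. We replace each expert by
several copies with different caps. By Theorem~\ref{th-known}, the number of
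copies enters the regret only through its logarithm.

To keep this number small, we measure the caps in units of Learner's current
cumulative gain. A cumulative gain serves as the unit in V'yugin's algorithm
for unbounded gains with full information~\cite{Vy}. The unit is changed by
rare restarts, as in Mhammedi, Koolen and van Erven~\cite{MKE}. Put
$J=1+\lceil2\log_2T\rceil$.

\medskip
\noindent{\bf Algorithm for unknown ranges}. While the cumulative gain is zero,
draw an arm uniformly. After that, play in epochs. Let $v>0$ be the cumulative
gain at the beginning of an epoch. Replace each expert by $J$ copies with caps
$$
2^sv/T,\qquad s=0,\dots,J-1,
$$
and start a new run of the trimmed potential algorithm for these $mJ$ experts
and the horizon $T$. The epoch ends with the first step $t$ such that $V_t>vT$,
or with the end of the game.

\begin{theorem}\label{th-unknown}
Let $\nu=2+\ln(mJ/k)$. For every adversary, every expert $n$ and every range $c$
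of this expert,
$$
ER^n_T\le42\,c\sqrt{\nu kT}.
$$
No bound on the gains of the other experts is needed.
\end{theorem}
{\it Proof}. Let $\alpha$ and $\gamma$ be given by~(\ref{param}) with $mJ$ in
place of $m$. If $\alpha>1/2$, the bound holds for every algorithm. Otherwise,
by Lemma~\ref{lem-conc}, each arm has probability at least $\gamma/2$ at each
step. This is also true of the initial uniform steps.

Call a step $t$ {\it early} if $V_{t-1}<c$. Let $B$ be the total gain of expert
$n$ at the early steps. We always have
$$
\sum_{t\le T}\one\{V_{t-1}<c\}\one\{I_t=a^n_t\}s^n_t\le2c .
$$
Indeed, the last nonzero term is at most $c$, and the preceding terms were
collected by Learner before an early step, so their sum is less than $c$.
The expectation of the left-hand side is at least $(\gamma/2)EB$. Hence
$$
EB\le4c/\gamma\le2c\sqrt{\nu kT}.
$$
All initial steps are early. So are all steps of the epochs with $v<c/T$.

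Call an epoch {\it proper} if $c/T\le v\le cT$. From one epoch to the next, $v$
grows by a factor greater than $T$. So there are at most two proper epochs.
In a proper epoch the smallest cap is at most $c$ and the largest cap is at
least $c$. Thus some copy of expert $n$ has its cap in $[c,2c]$, and the capped
gains of this copy are the true gains $s^n_t$. Apply Theorem~\ref{th-known}
conditionally on the history before the epoch. It shows that the positive part
of the regret accumulated in the epoch has expectation at most
$20c\sqrt{\nu kT}$.

If some epoch has $v>cT$, then $V_T>cT\ge G^n_T$, and so $R^n_T<0$. Hence in all
cases $R^n_T$ is at most $B$ plus the positive parts of the regrets in the
proper epochs. Taking expectations gives the theorem.
$\triangle$

\begin{corollary}
Consider the ordinary bandit game with $T\ge k^2$, where $T$ exceeds an absolute
constant. Let $\rho$ be the least factor for which $ER^i_T\le\rho c_i$ can be
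guaranteed for all arms, all ranges $c_1,\dots,c_k$ and all adversaries.
If the ranges are known to Learner, then $\rho=\Theta(\sqrt{kT})$.
If they are unknown, then $\rho=\Theta(\sqrt{kT\ln\ln T})$.
\end{corollary}
{\it Proof}. For known ranges the upper bound is Theorem~\ref{th-known}. The
lower bound is \cite[Theorem 5.1]{ACFS}: for every algorithm there are gains in
$[0,1]$ on which its expected regret against the best arm is at least
$\frac1{20}\min\{\sqrt{kT},T\}$. For unknown ranges apply
Theorem~\ref{th-unknown} with $\nu=2+\ln J$, and Theorem~\ref{th-lower} with
$T/k\ge\sqrt T$.
$\triangle$

\medskip
{\bf Remark}. The statement for known ranges holds for all $T\ge k$. Neither
algorithm needs the horizon: restarting it on blocks of lengths $2,4,8,\dots$
changes the expected regret bounds only by a constant factor. The adversaries
in Theorem~\ref{th-lower} react to Learner's choices. We do not know whether the
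iterated logarithm is also necessary when all gains are fixed before the game.

\appendix
\section{Learning a fixed fraction of the gain of an expert}\label{sec-mult}

The bound~(\ref{old}) also has a multiplicative form~\cite{BDHN}, which does not
involve the horizon:
$$
EV_T\ge(1-\epsilon)G^i_T-O\left(c_ik\epsilon^{-2}\log(k/\epsilon)\right).
$$
We replace $\epsilon^{-2}$ by $\epsilon^{-1}$ and remove the need to know the
ranges. We use exponential weights with a separate rate for each expert, as
in~\cite{BDHN}. The rate applied to a gain is computed after this gain is seen,
as in the infeasible predictor of~\cite{Vy} and the algorithms of~\cite{MEH}.

Let $0<\epsilon<1$, $\alpha=\epsilon/2$ and $\gamma=\alpha/k$. Each expert has
numbers $K_n,b_n\ge0$, initially zero, and the weight
$z_n=(\alpha/m)e^{\gamma K_n/b_n}$, where $0/0=0$.

\medskip
\noindent FOR $t=1,2,\dots$

Replace each $K_n$ by $\max\{K_n-\lambda_t,0\}$, where $\lambda_t\ge0$ is the
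least number for which the new weights satisfy $\sum_nz_n\le1-\alpha$.

Draw $I_t$ with probabilities
$p^j_t=\sum_{n:\,a^n_t=j}z_n+(1-\sum_nz_n)/k$, and receive $g$.

For each $n$ with $a^n_t=I_t$, replace $b_n$ by $\max\{b_n,g\}$ and add
$g/p^{I_t}_t$ to $K_n$.

\noindent ENDFOR

\begin{proposition}
For every adversary, every $T$, every expert $n$ and every range $c$ of this
expert,
$$
EV_T\ge(1-\epsilon)EG^n_T-\frac{2ck}\epsilon\ln\frac{2m}\epsilon .
$$
\end{proposition}
{\it Proof}. Consider $\Psi=\sum_n(b_n/\gamma)(z_n-\alpha/m)$. It is nonnegative
and initially zero. As the subtracted number grows from $0$ to $\lambda_t$, the
quantity $\Psi$ decreases at the rate $\sum_{n:\,K_n>0}z_n\ge1-2\alpha$.
So it falls by at least $(1-\epsilon)\lambda_t$.

Now let a gain $g>0$ be received, and put $p=p^{I_t}_t$. Raising $b_n$ with $K_n$
fixed increases neither $z_n$ nor $b_n(z_n-\alpha/m)$. After this, each updated
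expert has $v=\gamma g/(pb_n)\le\gamma/p<1$. Since $e^v-1\le v/(1-v)$, adding
$g/p$ to $K_n$ increases the $n$th term of $\Psi$ by at most $z_ng/(p-\gamma)$.
The weights of the updated experts sum to at most $p-\gamma$. So $\Psi$
increases by at most $g$.

Put $\Lambda=\lambda_1+\dots+\lambda_{T+1}$, and consider the moment just after
the subtraction at step $T+1$. We have shown that $(1-\epsilon)\Lambda\le V_T$.
At this moment $z_n\le1$ and $b_n\le c$. Therefore
$$
\sum_{t\le T}\frac{s^n_t\one\{I_t=a^n_t\}}{p_t^{a^n_t}}\le\Lambda+K_n
\le\frac{V_T}{1-\epsilon}+\frac c\gamma\ln\frac m\alpha .
$$
The expectation of the left-hand side is $EG^n_T$.
$\triangle$

\end{document}
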